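\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{algorithm,algorithmic}
\usepackage[square]{natbib}
\usepackage[hidelinks]{hyperref}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\title{Multi-Objective Generalized Linear Bandits via One Supermartingale}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit multi-objective generalized linear bandits, in which each pull of an arm returns a vector of rewards whose coordinates follow generalized linear models. For this problem, \citet{lu2019} proposed the algorithm MOGLB-UCB and bounded its Pareto regret over $T$ rounds in dimension $d$ by $\tilde O(d\sqrt T)$. We give a short, self-contained proof of their theorem, with the same algorithm, assumptions and constants. The key observation is that the exponential of the scaled squared estimation error, divided by the determinant of the design matrix, is a supermartingale. Checking this takes a calculation about a single round, which involves no loss function and no self-normalized concentration bound. The proof also yields smaller confidence sets and repairs an oversight concerning the first round.
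\end{abstract}

\section{Introduction}
In a stochastic bandit problem, a learner pulls arms one at a time and sees only the rewards of the arms it pulls. When rewards are vectors, there is usually no single best arm. \citet{drugan2013} therefore proposed the Pareto regret, which charges each pull the amount by which its expected reward falls short of being undominated.

\citet{lu2019} studied this criterion when arms are vectors in $\mathbb R^d$ and each objective follows a generalized linear model (GLM). Their algorithm, MOGLB-UCB, runs an online Newton step for each objective and plays an arm whose vector of upper confidence bounds is undominated. Their main theorem is an explicit $\tilde O(d\sqrt T)$ bound on its Pareto regret.

Most of their proof is spent on the confidence sets. It establishes strong convexity of a surrogate loss, shows that the true coefficients minimize the expected loss, and imports an inequality for the Newton step. This bounds the estimation error by three sums: a martingale, a negative drift, and a sum of weighted norms of the arms. A self-normalized inequality controls the first, the result is traded against the second, and a log-determinant lemma controls the third.

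We show that these sums need not be formed. Let $\hat\theta_t$ be the estimate of a coefficient vector $\theta$, and let $Z_t$ be the design matrix. If $\kappa$ is a lower bound on the slope of the link function and $B$ bounds the prediction residuals, then
\begin{equation*}
 \frac{1}{\det Z_t}\exp\Big(\frac{\kappa}{2B^2}\Vert\hat\theta_t-\theta\Vert_{Z_t}^2\Big)
\end{equation*}
is a supermartingale. In each round, the growth of the determinant pays for the length of the Newton step, and the monotonicity of the link pays for the noise. Ville's inequality then gives the confidence sets at once. This one lemma replaces the four lemmas of the original proof, together with the results imported to bound the sums.

The passage from confidence sets to regret is the usual optimism argument, which we give in full. We treat the first round separately, because the per-round inequality of \citet{lu2019} can fail there. Their bound nevertheless holds with its stated constant.

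\section{Related Work}
We discuss earlier analyses of generalized linear bandits, the martingale ideas that we borrow, and other work on Pareto regret.

\subsection{Parameterized Contextual Bandits}
The optimistic analysis of linear bandits through ellipsoids and determinants was developed by \citet{dani2008} and \citet{abbasi2011}, and \citet{filippi2010} treated GLMs. For the logit model, \citet{zhang2016} centered the ellipsoid at an iterate of the online Newton step \citep{hazan2007}. They derived the three sums described above and bounded the martingale by Bernstein's inequality and peeling. \citet{jun2017} handled general links by extending the online-to-confidence-set conversion of \citet{abbasi2012}. The analysis of \citet{lu2019} builds on these papers. The same route, including the self-normalized inequality, was recently taken by \citet{xue2026}.

\citet{zhang2025} obtained a better dependence on $\kappa$ for a different one-pass estimator, and \citet{lee2026} extended their method to changing environments. The analysis of \citet{zhang2025} also uses Ville's inequality, but applies it to a likelihood ratio built from a mix loss. Further lemmas, which use self-concordance, connect that ratio to the estimation error. Our supermartingale is an explicit function of the error, so it needs no such connection.

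\subsection{Exponential Supermartingales}
An exponentiated quadratic form over a power of a determinant is familiar from the method of mixtures \citep{abbasi2011}. There it arises as a Gaussian integral, and the quadratic form is evaluated at a martingale. We borrow this shape for the error of a projected nonlinear recursion and verify the supermartingale property directly.

Absorbing noise into a negative drift by an exponential bound with a fixed parameter is also known. The closest instance we are aware of is due to \citet{vilmarest2020}, who used it for the online Newton step and the extended Kalman filter with i.i.d.\ data; see \citet{sakaue2026} for a recent use. Those arguments first prove a pathwise regret bound and then combine it with a separate martingale bound. We need no regret bound for the estimator, and we never split the residual into its mean and a noise term.

Within our calculation, dropping the projection and expanding the square follows \citet{hazan2007}, and bounding an exponential by its chord follows \citet{hoeffding1963}. To our knowledge, Lemma~\ref{lm:super} has not appeared before.

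\subsection{Multi-Objective Bandits}
\citet{turgay2018} carried the model of \citet{drugan2013} over to contexts with similarity information. More recently, \citet{xu2023} and \citet{guan2026} studied the optimal Pareto regret for multi-armed bandits. These works concern other models and algorithms. Our way of bounding the gap of an optimistically undominated arm is that of \citet{lu2019}.

\section{Multi-Objective Generalized Linear Bandits}
This section fixes notation, recalls the model and the algorithm of \citet{lu2019}, and states what we prove.

\subsection{Notation}
We write $[m]=\{1,\dots,m\}$, $y^i$ for the $i$-th coordinate of $y$, and $\Vert\cdot\Vert$ for the Euclidean norm. For a positive definite matrix $A$, let $\Vert x\Vert_A=\sqrt{x^\top Ax}$. Let $\Pi^A[x]$ be the point of the ball $\mathcal B_D=\{\theta:\Vert\theta\Vert\le D\}$ that is nearest to $x$ in this norm.

\subsection{Learning Model}
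\subsubsection{Problem Formulation}
There are $m$ objectives and a set of arms $\mathcal X\subset\mathbb R^d$. In round $t$ the learner pulls $x_t\in\mathcal X$ and observes $y_t\in\mathbb R^m$. Let $\mathbb E_t$ denote expectation conditional on $\mathcal F_t=\sigma(x_1,y_1,\dots,x_{t-1},y_{t-1},x_t)$. The only property of the GLM that we use is
\begin{equation}\label{eq:mean}
 \mathbb E_t[y_t^i]=\mu_i(\theta_i^\top x_t),\qquad i\in[m],
\end{equation}
where the links $\mu_i$ are known and the coefficients $\theta_i$ are not. The following hold for every $i\in[m]$.

\begin{assumption} $\Vert\theta_i\Vert\le D$. \end{assumption}
\begin{assumption} Every arm satisfies $\Vert x\Vert\le1$. \end{assumption}
\begin{assumption} On $[-D,D]$, the link $\mu_i$ is $L$-Lipschitz and $|\mu_i|\le U$. On $(-D,D)$, it has a continuous derivative $\mu_i'\ge\kappa>0$. \end{assumption}
\begin{assumption} In every round, $|y_t^i|\le R$ almost surely. \end{assumption}

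\noindent We abbreviate $B\coloneqq R+U$.

\subsubsection{Performance Metric}
Let $\mu_x=(\mu_1(\theta_1^\top x),\dots,\mu_m(\theta_m^\top x))$ be the expected reward of arm $x$.
\begin{definition}[Pareto order]
For $u,v\in\mathbb R^m$, write $v\prec u$ if $v\ne u$ and $v^i\le u^i$ for all $i$. Otherwise write $v\nprec u$.
\end{definition}
\begin{definition}[Pareto regret]
The gap of an arm $x$ and the Pareto regret are
\begin{equation*}
 \Delta x\coloneqq\inf\{\epsilon\ge0:\ \mu_x+\epsilon\mathbf 1\nprec\mu_{x'}\text{ for all }x'\in\mathcal X\},
 \qquad PR(T)\coloneqq\sum_{t=1}^T\Delta x_t .
\end{equation*}
\end{definition}

\subsection{Algorithm}
Algorithm~\ref{alg:main} restates MOGLB-UCB. Its squared confidence radius is
\begin{equation}\label{eq:gamma}
 \gamma_{t+1}\coloneqq\frac{16B^2}{\kappa}\log\Big(\frac m\delta\sqrt{1+4D^2t}\Big)+\lambda D^2
 +\frac{2B^2}{\kappa}\log\frac{\det Z_{t+1}}{\det Z_1}+\frac\kappa2,\qquad t\ge0 .
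\end{equation}
If $\mathcal X$ is infinite, the algorithm presupposes that the draw from $\mathcal O_t$ is well defined. About this draw, our proof uses only that $x_t\in\mathcal O_t$.

\begin{algorithm}[ht]
\caption{MOGLB-UCB \citep{lu2019}}\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE $\delta\in(0,1)$ and $\lambda\ge\max(1,\kappa/2)$
\STATE $Z_1=\lambda I_d$, \ $\mathcal O_1=\mathcal X$, \ $\hat\theta_{1,i}=0$ for $i\in[m]$
\FOR{$t=1,2,\dots$}
\STATE Draw $x_t$ uniformly from $\mathcal O_t$, pull it, and receive $y_t$
\STATE $Z_{t+1}=Z_t+\frac\kappa2x_tx_t^\top$
\STATE $\hat\theta_{t+1,i}=\Pi^{Z_{t+1}}\big[\hat\theta_{t,i}-\big(\mu_i(\hat\theta_{t,i}^\top x_t)-y_t^i\big)Z_{t+1}^{-1}x_t\big]$ for $i\in[m]$
\STATE $\hat\mu_{t+1,x}^i=\hat\theta_{t+1,i}^\top x+\sqrt{\gamma_{t+1}}\,\Vert x\Vert_{Z_{t+1}^{-1}}$ for $i\in[m]$ and $x\in\mathcal X$
\STATE $\mathcal O_{t+1}=\{x\in\mathcal X:\hat\mu_{t+1,x}\nprec\hat\mu_{t+1,x'}\text{ for all }x'\in\mathcal X\}$
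\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Theoretical Guarantees}
Throughout, (\ref{eq:mean}) and Assumptions 1--4 are in force. We begin with the confidence sets.

\begin{theorem}\label{thm:conf}
With probability at least $1-\delta$, for all $t\ge1$ and $i\in[m]$,
\begin{equation*}
 \Vert\hat\theta_{t,i}-\theta_i\Vert_{Z_t}^2\le\beta_t\coloneqq\lambda D^2+\frac{2B^2}{\kappa}\log\frac{m\det Z_t}{\delta\det Z_1}.
\end{equation*}
\end{theorem}

A termwise comparison with (\ref{eq:gamma}) shows that $\beta_t\le\gamma_t$, so this contains Theorem~1 of \citet{lu2019}. The standard determinant--trace bound \citep{dani2008,abbasi2011} shows that both radii grow as $O(d\log t)$.

\begin{corollary}\label{cor:det}
For all $t\ge0$, \ $\displaystyle\log\frac{\det Z_{t+1}}{\det Z_1}\le d\log\Big(1+\frac{\kappa t}{2\lambda d}\Big)$.
\end{corollary}
\begin{proof}
The AM--GM inequality for the eigenvalues gives $\det Z_{t+1}\le(\operatorname{tr}Z_{t+1}/d)^d\le(\lambda+\frac{\kappa t}{2d})^d$, and $\det Z_1=\lambda^d$.
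\end{proof}

Our target is the main theorem of \citet{lu2019}, their Theorem~2.

\begin{theorem}\label{thm:regret}
With probability at least $1-\delta$, Algorithm~\ref{alg:main} satisfies, for all $T\ge1$,
\begin{equation*}
 PR(T)\le4L\sqrt{\frac{dT}{\kappa}\log\Big(1+\frac{\kappa T}{2\lambda d}\Big)\gamma_{T+1}} .
\end{equation*}
\end{theorem}

\paragraph{Remark.} About the radius, the proof uses only that $\gamma_t$ is nondecreasing and at least $\beta_t$. Hence $\beta_t$ may replace $\gamma_t$ in both the algorithm and the bound. This divides the coefficient of $\log(m/\delta)$ by eight and removes the terms involving $\log(1+4D^2t)$ and $\kappa/2$.

\section{Analysis}
Besides elementary inequalities, we use three textbook facts. Here $A$ is positive definite.
\begin{itemize}
\item[(F1)] Projection onto a closed convex set is nonexpansive: $\Vert\Pi^A[x]-\theta\Vert_A\le\Vert x-\theta\Vert_A$ for $\theta\in\mathcal B_D$.
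\item[(F2)] For real $s$, \ $\det(A+sxx^\top)=(1+s\Vert x\Vert_{A^{-1}}^2)\det A$.
\item[(F3)] If $(M_t)_{t\ge1}$ is a positive supermartingale and $M_1$ is constant, then with probability at least $1-\delta$ we have $M_t\le M_1/\delta$ for all $t$ \citep{ville1939}. This is Markov's inequality for the process stopped when it first exceeds $M_1/\delta$.
\end{itemize}

\subsection{Proof of Theorem \ref{thm:conf}}
\begin{lemma}\label{lm:super}
For each $i\in[m]$, the process
\begin{equation*}
 M_{t,i}\coloneqq\frac1{\det Z_t}\exp\Big(\frac{\kappa}{2B^2}\Vert\hat\theta_{t,i}-\theta_i\Vert_{Z_t}^2\Big)
\end{equation*}
is a supermartingale with respect to $(\mathcal F_t)$.
\end{lemma}

\begin{proof}
Write $e_t=\hat\theta_{t,i}-\theta_i$. Fix a round $t$ and set
\begin{equation*}
 r=\frac{\mu_i(\hat\theta_{t,i}^\top x_t)-y_t^i}{B},\qquad
 v=\frac{\kappa\,e_t^\top x_t}{B},\qquad
 q=\frac\kappa2\Vert x_t\Vert_{Z_{t+1}^{-1}}^2 .
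\end{equation*}
The quantities $v$ and $M_{t,i}$ are $\mathcal F_t$-measurable. Both $\hat\theta_{t,i}^\top x_t$ and $\theta_i^\top x_t$ lie in $[-D,D]$. Hence $|r|\le1$, and by (\ref{eq:mean}) and the mean value theorem, $\mathbb E_t[r]=cv$ for some $c\ge1$.

By (F1) and the update of $Z_t$,
\begin{align*}
 \Vert e_{t+1}\Vert_{Z_{t+1}}^2
 &\le\Vert e_t-Br\,Z_{t+1}^{-1}x_t\Vert_{Z_{t+1}}^2\\
 &=\Vert e_t\Vert_{Z_t}^2+\frac\kappa2(e_t^\top x_t)^2-2Br\,e_t^\top x_t+B^2r^2\Vert x_t\Vert_{Z_{t+1}^{-1}}^2\\
 &=\Vert e_t\Vert_{Z_t}^2+\frac{2B^2}{\kappa}\Big(\frac{v^2}4-vr+qr^2\Big).
\end{align*}
By (F2), $\det Z_t/\det Z_{t+1}=1-q\le\exp(-q)$. Since $r^2\le1$, this factor cancels the last term, leaving
\begin{equation*}
 M_{t+1,i}\le M_{t,i}\exp(v^2/4-vr).
\end{equation*}
Convexity in $r\in[-1,1]$ gives $\exp(-vr)\le\cosh v-r\sinh v$. As $c\ge1$ and $v\sinh v\ge0$,
\begin{equation*}
 \mathbb E_t[\exp(-vr)]\le\cosh v-v\sinh v=\sum_{k\ge0}\frac{1-2k}{(2k)!}\,v^{2k}\le1-\frac{v^2}2\le\exp(-v^2/2).
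\end{equation*}
Therefore $\mathbb E_t[M_{t+1,i}]\le M_{t,i}$.
\end{proof}

Apply (F3) to $\sum_{j=1}^mM_{t,j}$ and recall that $\hat\theta_{1,j}=0$ and $Z_1=\lambda I_d$. With probability at least $1-\delta$, for all $t$ and $i$,
\begin{equation*}
 M_{t,i}\le\frac1\delta\sum_{j=1}^mM_{1,j}\le\frac{m}{\delta\det Z_1}\exp\Big(\frac{\kappa\lambda D^2}{2B^2}\Big).
\end{equation*}
Taking logarithms proves Theorem~\ref{thm:conf}. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:regret}}
Work on the event of Theorem~\ref{thm:conf}, fix $T$, and put
\begin{equation*}
 a=\frac\kappa{2\lambda},\qquad w_t=\frac\kappa2\Vert x_t\Vert_{Z_t^{-1}}^2,\qquad
 C=\frac{8L^2\gamma_{T+1}}\kappa,\qquad G=d\log\Big(1+\frac{aT}d\Big).
\end{equation*}
Then $0\le w_t\le a\le1$. Because the links are increasing and $L$-Lipschitz, for any $\epsilon\ge0$,
\begin{equation}\label{eq:gap}
 \text{if every $x\in\mathcal X$ has some $j$ with $\theta_j^\top(x-x_t)\le\epsilon$, then $\Delta x_t\le L\epsilon$.}
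\end{equation}
Indeed, adding more than $L\epsilon$ to $\mu_{x_t}$ lifts its $j$-th coordinate strictly above that of $\mu_x$.

Let $2\le t\le T$ and $x\in\mathcal X$. Since $x_t\in\mathcal O_t$, some $j$ satisfies $\hat\mu_{t,x}^j\le\hat\mu_{t,x_t}^j$. By Cauchy--Schwarz and $\beta_t\le\gamma_t$, we have $|(\hat\theta_{t,j}-\theta_j)^\top u|\le\sqrt{\gamma_t}\Vert u\Vert_{Z_t^{-1}}$ for all $u$, so
\begin{equation*}
 \theta_j^\top x\le\hat\mu_{t,x}^j\le\hat\mu_{t,x_t}^j\le\theta_j^\top x_t+2\sqrt{\gamma_t}\,\Vert x_t\Vert_{Z_t^{-1}} .
\end{equation*}
By (\ref{eq:gap}) and $\gamma_t\le\gamma_{T+1}$, this gives $(\Delta x_t)^2\le Cw_t$.

The first arm is arbitrary, and we apply (\ref{eq:gap}) with $\epsilon=D(1+\Vert x_1\Vert)$. Note that $(1+s)^2\le4(s^2+\frac13)$, the difference being $(3s-1)^2/3$. Also $w_1=a\Vert x_1\Vert^2$, and $4L^2D^2\le Ca$ because $\lambda D^2\le\gamma_{T+1}$. Thus
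\begin{equation*}
 (\Delta x_1)^2\le4L^2D^2\big(\Vert x_1\Vert^2+\tfrac13\big)\le C\big(w_1+\tfrac a3\big).
\end{equation*}

It remains to sum. By (F2) and Corollary~\ref{cor:det}, $\sum_{t=1}^T\log(1+w_t)=\log(\det Z_{T+1}/\det Z_1)\le G$. By Bernoulli's inequality, $\log(1+a)\le G$. By concavity, $z\le\frac32\log(1+z)$ on $[0,1]$. Hence Cauchy--Schwarz yields
\begin{equation*}
 PR(T)^2\le T\sum_{t=1}^T(\Delta x_t)^2\le TC\Big(\frac a3+\sum_{t=1}^Tw_t\Big)
 \le TC\Big(\frac G2+\frac{3G}2\Big)=\frac{16L^2\,T\,G\,\gamma_{T+1}}{\kappa},
\end{equation*}
which is the claimed bound. \hfill$\square$

\paragraph{Remark.} The proof of \citet{lu2019} uses $(\Delta x_t)^2\le Cw_t$ for $t=1$ as well. That inequality can fail, because $\mathcal O_1=\mathcal X$ is not defined through confidence bounds. For example, take $d=m=1$, $\mathcal X=\{0,1\}$ and $\theta_1=D>0$. With probability $1/2$ the first arm is $x_1=0$, and then $w_1=0<\Delta x_1$. The term $a/3$ above serves only to cover this round.

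\section{Conclusion and Future Work}
We have proved the Pareto regret bound of MOGLB-UCB, with its original constants, from one supermartingale and the usual optimism argument. The analysis of the estimator uses only that the residual is bounded and that its conditional mean points along the prediction error with slope at least $\kappa$.

Like the original bound, ours depends on the worst-case slope $\kappa$. We leave open whether an equally direct potential can recover the $\kappa$-free confidence radius that \citet{zhang2025} obtain for their estimator.

\end{document}
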